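# The Key Rate Just Below the Omniscience Rate: A Dichotomy for Multiterminal Sources with a Unique Optimal Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiterminal source model, the secret key (SK) capacity is attained by public communication at the omniscience rate $R_{\rm CO}$. We ask how much key rate is lost when the communication rate is cut to $R_{\rm CO}-\delta$. For every finite source on $m\ge3$ terminals whose capacity formula has a unique minimizing partition, there are only two possibilities. Either the loss is at least $\delta/(m(m-2))$ for all $\delta$, or it is at most $\exp(-\delta^{-c})$ for some $c>0$ and all small $\delta$. An explicit family of linear feasibility problems determines which case holds. The constant $m(m-2)$ is sharp, and the lower bound does not need the uniqueness assumption. Under that assumption, if there are at most five terminals, or every cell of the partition has at most three, the same test determines exactly whether the communication complexity equals $R_{\rm CO}$.

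## I. Introduction

In the source model of Csiszár and Narayan [1], $m$ terminals observe correlated i.i.d. sequences and talk over a public channel in order to agree on a secret key. The SK capacity $C$ can always be reached by first making every terminal omniscient, which takes communication at a rate $R_{\rm CO}$ given by a linear program. The least rate that suffices to reach $C$ is the communication complexity $R_{\rm SK}$. For some sources it is much smaller than $R_{\rm CO}$, and for others the two are equal.

Tyagi [2] characterized $R_{\rm SK}$ for two terminals. Mukherjee and Kashyap [3] extended his lower bound to $m$ terminals and asked whether omniscience can be the cheapest route to capacity. They showed that it is, among linear protocols, for the complete graph pairwise independent network (PIN) model. The linearity restriction was removed in [4].

Chan, Mukherjee, Kashyap and Zhou [5] gave a sufficient condition for $R_{\rm SK}=R_{\rm CO}$ that applies to general sources. They showed that it is necessary for hypergraphical sources, but not in general. The whole tradeoff between key rate and communication rate is known for PIN models [6] and hypergraphical sources [7], where it is piecewise linear. Those proofs use the independence of the edge variables.

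We study the tradeoff near $R_{\rm CO}$ without such structure. Let $\Lambda(\delta)$ be the key rate lost at communication rate $R_{\rm CO}-\delta$. We define a *witness* to be a solution of certain linear inequalities whose coefficients are logarithms of cross-ratios of the source distribution. We prove the following.

- A finite source with no witness has $\Lambda(\delta)\ge\delta/(m(m-2))$, and this constant is the best possible.
- If there is a witness and the minimizing partition in the formula for $C$ is unique, then $\Lambda(\delta)\le\exp(-\delta^{-c})$ for small $\delta$.

For sources with a unique minimizing partition, the tradeoff curve therefore either reaches $R_{\rm CO}$ with a slope bounded below in terms of $m$ alone, or is flat there to every order. A very small positive slope cannot occur, and neither can a quadratic tangency. If the witness involves at most three terminals, or the partition has two cells, we get zero loss, so that $R_{\rm SK}<R_{\rm CO}$. We do not know whether zero loss is possible for every witness.

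The lower bound starts from the conditional independence argument of [2], [3]. It adds a comparison of two conditionally independent copies of the source. The upper bound starts from repetition [10] and from the sequence swapping construction of Gohari, Günlü and Kramer [11], who used cross-ratios to study positivity of two-terminal key rates.

The main difficulty is in the upper bound. Some terminals must point out rare samples to the others, and doing so openly costs key rate. We hide the locations of these samples on a random low-degree curve, a device borrowed from private information retrieval [12]. The other terminals then reconcile their data with Reed–Muller parity checks that vanish on every such curve. The decoding analysis uses ideas from [13], [14].

Section II contains the definitions. Section III proves the lower bound and Section IV the upper bound. Section V lists what remains open.

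## II. Preliminaries

Let $\mathcal M=\{1,\dots,m\}$ with $m\ge3$. The source $X=(X_i:i\in\mathcal M)$ takes finitely many values and has pmf $P$. For $S\subseteq\mathcal M$, we write $P_S$ for the pmf of $X_S$ and also for its i.i.d. extensions. Logarithms are to base 2.

Terminal $i$ observes $n$ i.i.d. samples $X_i^n$. An *interactive communication* is a finite sequence $F=(F_1,F_2,\dots)$ in which $F_t$ is sent by a prescribed terminal $i_t$ and is a function of $X_{i_t}^n$ and $F^{t-1}$. Its rate is $\frac1n\log$ of the size of its range.

**Definition 1.** A key rate $R_K$ is *achievable at communication rate $R$* if the following holds for every $\epsilon>0$ and all large $n$. There are an interactive communication $F$ of rate at most $R+\epsilon$ and a function $K$ of $X^n$, recoverable by all terminals with error probability at most $\epsilon$, such that $I(K;F)\le\epsilon$ and $H(K)\ge n(R_K-\epsilon)$. The largest such $R_K$ is denoted by $C(R)$.

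The SK capacity is $C=\sup_RC(R)$, and $R_{\rm SK}=\inf\{R:C(R)=C\}$. Our protocols use a number of transmissions bounded in terms of $m$, so the results also apply to the bounded-round definition of $R_{\rm SK}$ in [3].

Write $R(B)=\sum_{i\in B}R_i$. The omniscience rate $R_{\rm CO}$ is the minimum of $R(\mathcal M)$ subject to $R(B)\ge H(X_B|X_{B^c})$ for all $B\subsetneq\mathcal M$. By [1], [8], we have $C(R_{\rm CO})=C$ and
$$
C=H(X)-R_{\rm CO}=\min_{\mathcal P}\frac{T_{\mathcal P}(X)}{|\mathcal P|-1},\qquad T_{\mathcal P}(X)=\sum_{S\in\mathcal P}H(X_S)-H(X).\tag{1}
$$
The minimum is over partitions of $\mathcal M$ into at least two parts. The *loss* is the nondecreasing function
$$
\Lambda(\delta)=C-C(R_{\rm CO}-\delta),\qquad 0\le\delta\le R_{\rm CO}.
$$

There is a unique finest minimizer $\mathcal P^*$ in (1), and it refines every other minimizer [9]. We call its members *cells*, and put $k=|\mathcal P^*|$ and $T=T_{\mathcal P^*}$. Conditional versions such as $T(X|L)$ are defined using conditional entropies.

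**Definition 2.** The source is *regular* if $\mathcal P^*$ is the only minimizer in (1).

For $x,x'$ in the support of $P$ and $B\subseteq S\subseteq\mathcal M$, define
$$
\Delta_B^S(x,x')=\log\frac{P_S(x_S)\,P_S(x'_S)}{P_S(x'_B,x_{S\setminus B})\,P_S(x_B,x'_{S\setminus B})}\in(-\infty,\infty].
$$

**Definition 3.** A *witness* consists of a cell $A$, a nonempty set $D\subseteq A$, and a pmf $w$ on pairs of distinct support points that agree outside $D$, such that
$$
\mathbb E_w\Delta_B^A>0\quad\text{and}\quad\mathbb E_w\Delta_B^{\mathcal M}>0\qquad\text{for all }\emptyset\ne B\subsetneq D.\tag{2}
$$

For each $D$, this is a linear feasibility problem in $w$. When $D=\{i\}$, condition (2) is empty, so a witness exists exactly when $X_i$ is not a function of the other observations.

Every source is close to a regular one with the same answer to this test. Choose one terminal from each cell, and give each pair of chosen terminals an independent bit of small positive entropy. In the resulting complete graph, a partition into $p$ parts cuts at least $(p-1)(2k-p)/2$ edges, with equality for $p=k$. Hence $\mathcal P^*$ becomes the only minimizer. The new bits are visible outside any given cell, and they cancel from the cross-ratios.

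Finally, define the *leakage* of an interactive communication by
$$
\ell_S(F)=\sum_{t:\,i_t\notin S}I(F_t;X_S^n|F^{t-1}),\qquad \ell(F)=\sum_{S\in\mathcal P^*}\ell_S(F).
$$
If $i_t\in S$, then $I(F_t;X_S^n|F^{t-1})=H(F_t|F^{t-1})$. The chain rule therefore gives
$$
\ell(F)=\sum_{S\in\mathcal P^*}I(F;X_S^n)-H(F)=T(X^n)-T(X^n|F).\tag{3}
$$

## III. Lower Bound on the Loss

The result of this section does not assume regularity.

**Theorem 1.** *If a finite source has no witness, then*
$$
\Lambda(\delta)\ge\frac{\delta}{m(m-2)}\qquad\text{for }0\le\delta\le R_{\rm CO}.
$$
*In particular, $R_{\rm SK}=R_{\rm CO}$.*

To see that the constant is sharp, let $X$ be uniform on the binary words of length $m$ and even weight. Every partition has $T_{\mathcal P}(X)=1$. Thus the source is regular, its cells are singletons, and it has no witness. Here $C=1/(m-1)$ and $R_{\rm CO}=m(m-2)C$, so time sharing between omniscience and silence attains the bound.

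We need two lemmas. Fix a protocol $(F,K)$, put $L=(F,K)$, and write $\mathbf X=X^n$. Let $\varepsilon=\max_iH(K|\mathbf X_i,F)$. By Fano's inequality, $\varepsilon=o(n)$ as the error probability vanishes.

**Lemma 2.** *For every nonempty $S\subseteq\mathcal M$, there is a pmf of the form*
$$
\tilde P_S(\mathbf x_S,l)=P_S(\mathbf x_S)\prod_{i\in S}\psi_i(\mathbf x_i,l)
$$
*such that $D(P_{\mathbf X_SL}\|\tilde P_S)\le\ell_S(F)+\varepsilon$.*

*Proof.* Pick $a\in S$. For $l=(f,\kappa)$, take
$$
\tilde P_S(\mathbf x_S,l)=P_S(\mathbf x_S)\,\Pr(\kappa|\mathbf x_a,f)\prod_{t:\,i_t\in S}\Pr(f_t|\mathbf x_{i_t},f^{t-1})\prod_{t:\,i_t\notin S}\Pr(f_t|f^{t-1}),
$$
with arbitrary conditional pmfs where the condition has probability zero. By the chain rule, the divergence equals $\ell_S(F)+I(K;\mathbf X_S|\mathbf X_a,F)$. ∎

Put $h(D)=H(\mathbf X_D|\mathbf X_{D^c},L)$. For a cell $A$, put $e_A=\ell_A(F)+T(\mathbf X|L)+\varepsilon$.

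**Lemma 3.** *If there is no witness, then $h(D)\le(|D|-1)e_A$ for every nonempty subset $D$ of a cell $A$.*

*Proof.* We use induction on $|D|$. If $|D|=1$, then $X_D$ is a function of $X_{D^c}$, so $h(D)=0$.

Let $|D|\ge2$ and $V=(\mathbf X_{D^c},L)$. Let $\mathbf X'$ be a conditionally independent copy of $\mathbf X$ given $V$. For $S\in\{A,\mathcal M\}$, let $q_S$ be the conditional pmf of $\mathbf x_D$ given $(\mathbf X_{S\setminus D},L)$ under $\tilde P_S$. It is determined by $V$. Lemma 2 gives
$$
\mathbb E[-\log q_S(\mathbf X_D)]\le H(\mathbf X_D|\mathbf X_{S\setminus D},L)+\ell_S(F)+\varepsilon\le h(D)+e_A.\tag{4}
$$
The second inequality holds because $\ell_{\mathcal M}(F)=0$ and
$$
I(\mathbf X_D;\mathbf X_{A^c}|\mathbf X_{A\setminus D},L)\le I(\mathbf X_A;\mathbf X_{A^c}|L)\le T(\mathbf X|L).
$$

Fix $\emptyset\ne B\subsetneq D$ and let $I_B=I(\mathbf X_B;\mathbf X_{D\setminus B}|V)$. Since cross-entropy is at least entropy,
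$$
\mathbb E[-\log q_S(\mathbf X'_B,\mathbf X_{D\setminus B})]\ge H(\mathbf X_B|V)+H(\mathbf X_{D\setminus B}|V)=h(D)+I_B.\tag{5}
$$
Both (4) and (5) also hold with the copies exchanged.

The factors $\psi_i$ are almost surely positive at both copies, and they cancel from a cross-ratio. Writing $X(j)$ for the $j$th sample, we obtain
$$
\mathbb E\sum_{j=1}^n\Delta_B^S(X(j),X'(j))
=\mathbb E\log\frac{q_S(\mathbf X_D)\,q_S(\mathbf X'_D)}{q_S(\mathbf X'_B,\mathbf X_{D\setminus B})\,q_S(\mathbf X_B,\mathbf X'_{D\setminus B})}
\ge2(I_B-e_A).
$$

Suppose that $I_B>e_A$ for every $B$. Take the law of $(X(j),X'(j))$ at a uniformly random $j$, and condition on the two entries being distinct. Equal entries contribute zero to the sum, so this law is well defined and is a witness. Hence some $B$ has $I_B\le e_A$. The identity $h(D)=h(B)+h(D\setminus B)+I_B$ completes the induction. ∎

*Proof of Theorem 1.* Let $d=nC-H(K|F)$. We have
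$$
T(\mathbf X|F)-T(\mathbf X|L)=\sum_{S\in\mathcal P^*}I(\mathbf X_S;K|F)-H(K|F)\ge(k-1)H(K|F)-k\varepsilon.
$$
Together with (3) and $T(\mathbf X)=(k-1)nC$, this gives
$$
T(\mathbf X|L)+\ell(F)\le(k-1)d+k\varepsilon.\tag{6}
$$
In particular, $d\ge-2\varepsilon$.

Expand $H(\mathbf X|L)$ by the chain rule over the cells. The term for a cell $A$ exceeds $h(A)$ by at most $I(\mathbf X_A;\mathbf X_{A^c}|L)\le T(\mathbf X|L)$, and the last term has no excess. By Lemma 3 and (6),
$$
\begin{aligned}
H(\mathbf X|L)&\le(k-1)T(\mathbf X|L)+\sum_{A\in\mathcal P^*}(|A|-1)e_A\\
&\le(m-1)\big(T(\mathbf X|L)+\ell(F)\big)+m\varepsilon\\
&\le(m-1)^2d+O(\varepsilon).
\end{aligned}
$$
Since $nH(X)=H(F)+H(K|F)+H(\mathbf X|L)$, it follows that
$$
H(F)\ge nR_{\rm CO}-m(m-2)d-O(\varepsilon).
$$
Apply this to protocols achieving $C(R_{\rm CO}-\delta)$. For these, $H(F)\le n(R_{\rm CO}-\delta)+o(n)$ and $d\le n\Lambda(\delta)+o(n)$. ∎

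## IV. Upper Bound on the Loss for Regular Sources

Throughout this section the source is regular.

**Theorem 4.** *Suppose that a regular source has a witness.*

*(a) There is a constant $c>0$, depending on the source, such that $\Lambda(\delta)\le\exp(-\delta^{-c})$ for all sufficiently small $\delta>0$.*

*(b) If $k=2$, or if some witness has $|D|\le3$, then $R_{\rm SK}<R_{\rm CO}$.*

If $m\le5$, then either $k=2$ or every cell has at most three terminals. Theorems 1 and 4 thus give the dichotomy.

**Corollary 5.** *For a regular source with $R_{\rm CO}>0$, the left derivative of $C(R)$ at $R_{\rm CO}$ is zero if there is a witness, and is at least $1/(m(m-2))$ otherwise. If also $m\le5$, or every cell has at most three terminals, then $R_{\rm SK}=R_{\rm CO}$ if and only if there is no witness.*

**Example.** Let $\xi_1,\dots,\xi_4$ be independent fair bits. Let $(V_1,V_2)$ be a pair of bits with full support, independent of them. Using integer addition, set
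$$
X_i=(\xi_1,\xi_2,\xi_3,V_i)\ \ (i=1,2),\qquad X_3=(\xi_1,\xi_2,\xi_4),\qquad X_4=(\xi_3,\xi_4,V_1+V_2).
$$
With $h=H(V_1+V_2)\in(0,2)$, the partition $\{\{1,2\},\{3\},\{4\}\}$ has value $2+h/2$ in (1). Its coarsenings have values $3$, $2+h$ and $3+h$. No minimizer separates terminals 1 and 2, because $I(X_1;X_2)\ge3$. So the source is regular.

The only pairs available to a witness have $(V_1,V_2)=(0,1)$ and $(1,0)$. Hence $R_{\rm SK}=R_{\rm CO}$ exactly when $V_1$ and $V_2$ have nonnegative covariance.

### A. Reduction to a single cell

Fix a cell $A$ and a terminal $a\in A$, and write $Y=X_{A^c}$. In the next definition, $X$ and $Y$ stand for a block of $b$ samples.

**Definition 4.** A *local scheme* has three stages:

1. an interactive communication $G_1$ among the terminals of $A$;
2. a message $U=U(Y,G_1,\Theta)$, where $\Theta$ is finite-valued and independent of the source, and is constant if $k=2$;
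3. an interactive communication $G_2$ among the terminals of $A$, who know $G_1$ and $U$.

With $Z=(G_1,U,G_2)$, its *gain* and *cost* are
$$
\gamma=H(X_A|Y,\Theta,Z)-H(X_A|X_a,Z),\qquad\lambda=I(U;X_A|G_1).
$$
Its *size* $\sigma$ is $b$ plus the total number of bits in $\Theta$ and in the messages of $Z$.

**Proposition 6.** *There is a constant $c_0\in(0,1]$, depending only on the regular source, such that every local scheme with $\gamma>\lambda$ satisfies*
$$
\Lambda\big(c_0(\gamma-\lambda)/\sigma\big)\le c_0\lambda/\sigma.
$$

We use two standard facts about random binning [15], [16]. Let each terminal $i\in B_0$ hash its $n$ samples to $\lceil n\rho_i+n^{2/3}\rceil$ bits by an independent random map, and let $V^n$ be side information that is jointly i.i.d. with the source.

- If $\rho(B)\ge H(X_B|X_{B_0\setminus B},V)$ for all $B\subseteq B_0$, then $X_{B_0}^n$ can be decoded from the hashes and $V^n$ with vanishing error probability.
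- If $\rho(B)\le H(X_B|V)$ for all $B\subseteq B_0$, then the hashes have conditional entropy at least $n\rho(B_0)-o(n)$ given $V^n$. If the inequalities are strict for nonempty $B$, the hashes are also asymptotically uniform in total variation.

Finitely many such conclusions can be made to hold for one fixed choice of the maps.

**Lemma 7.** *There is an $\eta>0$ with the following property. For any distinct terminals $i,j$, there are a communication $F_0$ on $n$ samples and an $\lfloor\eta n\rfloor$-bit function $Q$ of $X_i^n$ such that $\ell(F_0)=o(n)$, terminal $j$ recovers $Q$ with vanishing error probability, and*
$$
H(Q|X_S^n,F_0)\ge\eta n-o(n)
$$
*for every cell $S$ containing neither $i$ nor $j$.*

*Proof.* Put $f(B)=H(X_B)-C$ for nonempty $B$. The optimal omniscience rate vectors are those with $R(B)\le f(B)$ for all nonempty $B$ and equality at $\mathcal M$. They form the base polyhedron of the Dilworth truncation
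$$
\hat f(B)=\min_{\mathcal P\text{ a partition of }B}\ \sum_{S\in\mathcal P}f(S),
$$
which is submodular [9], [17, Ch. 48]. The minimum of $R(B)$ over these vectors is therefore $f(\mathcal M)-\hat f(B^c)$.

For a nonempty proper subset $B$, this minimum equals $f(B)$ exactly when $B$ belongs to a minimizer in (1). By regularity and averaging, there is an optimal vector for which $R(B)=f(B)$ holds precisely at the cells and at $\mathcal M$. For a cell $S$ and a nonempty $B\subseteq S^c$, this vector satisfies
$$
R(B)\le H(X_B|X_S),\quad\text{with strict inequality unless }B=S^c.\tag{7}
$$
Let $\eta>0$ be smaller than all the gaps in these strict inequalities.

Every terminal $i'\ne j$ sends a hash of rate $R_{i'}$, and these hashes form $F_0$. Terminal $j$ then decodes $X^n$. By (7), the hashes sent from outside a cell $S$ have full entropy given $X_S^n$, up to $o(n)$. Hence $\ell_S(F_0)=o(n)$.

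Let $Q$ be a further hash of $X_i^n$, of rate $\eta$. If $i,j\notin S$, then (7) remains true for all $B\subseteq S^c\setminus\{j\}$ after $R_i$ is raised by $\eta$. The second binning fact gives the bound on $H(Q|X_S^n,F_0)$. ∎

To send a plaintext $V$ *privately* from $i$ to $j$, we run Lemma 7 on a fresh batch of samples and transmit $V\oplus Q$. The batch length is proportional to the length $|V|$.

*Proof of Proposition 6.* We run $n$ copies of the scheme, denoted by bold letters. All other samples are called *auxiliary* and denoted by $\mathbf X^\circ$.

If $k\ge3$, some terminal $j\notin A$ has $H(X_j|X_A)>0$. Otherwise $C$ would be the average of $H(X_S)$ over the cells $S\ne A$, and some $\{S,S^c\}$ would be a second minimizer. This terminal hashes a fresh batch to generate $\boldsymbol\Theta$. It can do so with vanishing total variation error, and with $o(n)$ mutual information between $\boldsymbol\Theta$ and the samples of $A$. If $k=2$, let $j$ be any terminal outside $A$. In both cases, let $J$ be the cell of $j$.

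All of the following messages are sent privately. Rates are per block.

1. In each cell other than $A$, the terminals send their samples to a representative, which in $J$ is $j$. The other representatives, in turn, send Slepian–Wolf hashes to $j$ at total rate $H(Y|X_J)$. Now $j$ knows $\mathbf Y$.
2. The terminals of $A$ run $G_1$. Terminal $a$ conveys $\mathbf G_1$ to $j$ at rate $H(G_1|Y)$.
3. Terminal $j$ generates $\boldsymbol\Theta$, computes $\mathbf U$, and conveys it to $a$ at rate $H(U|G_1)$. Terminal $a$ relays it within $A$.
4. The terminals of $A$ run $G_2$. They then send hashes $\mathbf G_3$ to $a$ at total rate $H(X_A|X_a,Z)$. Now $a$ knows $\mathbf X_A$.
5. Terminal $j$ conveys $\mathbf Y$ to $a$ at rate $H(Y|X_A,U)$.

This uses $n_1=O(n\sigma)$ samples, with a constant depending only on the source. Let $F$ be the public transcript. All errors have vanishing probability and all alphabets have logarithmic size $O(n)$. We may therefore compute entropies as if there were no errors, at a cost of $o(n)$.

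*The leakage.* Fix a cell $S$. Its *view* consists of its samples and the transcript so far. Every plaintext is a function of $\Omega=(\mathbf X,\boldsymbol\Theta)$. Apart from $\mathbf X_S$, the view has one piece for each auxiliary batch, and the pieces are conditionally independent given $\Omega$.

The communications $F_0$ add $o(n)$ to $\ell_S(F)$, and transmissions from $S$ add nothing. Consider a plaintext $V$ that is neither sent nor received in $S$. By Lemma 7, its ciphertext has entropy $|V|-o(n)$ given $\Omega$ and the preceding view. So it adds $o(n)$ to $\ell_S(F)$, and its piece has $o(n)$ mutual information with $\Omega$. For $S=A$, the latter also holds for the batch that generates $\boldsymbol\Theta$.

A plaintext $V$ entering $S$ from outside adds at most $|V|-H(V|\text{preceding view})$. Only $A$ and $J$ receive such plaintexts, and $J$ receives them before $\boldsymbol\Theta$ is used. At these times, every plaintext already sent by a member of $S$ is a function of $\mathbf X_S$ and the plaintexts that entered earlier. Hence
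$$
H(V|\text{preceding view})\ge H(V|\mathbf X_S,\text{earlier entering plaintexts})-o(n).
$$
If $V_S$ is the list of all plaintexts entering $S$, summing gives
$$
\ell_S(F)\le|V_S|-H(V_S|\mathbf X_S)+o(n).
$$

The list $V_J$ has length $nH(Y,G_1|X_J)+o(n)$, and with $\mathbf X_J$ it determines $(\mathbf Y,\mathbf G_1)$. So $\ell_J(F)=o(n)$. The list $V_A$ has length $nH(U|G_1)+nH(Y|X_A,U)+o(n)$, and with $\mathbf X_A$ it determines $(\mathbf U,\mathbf Y)$. Consequently
$$
\ell(F)\le n\big(H(U|G_1)-H(U|X_A)\big)+o(n)=n\lambda+o(n).\tag{8}
$$

*Discarding data.* For $i\notin A$, let $W_i$ consist of all the samples of $i$. For $i\in A$, let $W_i$ consist of its auxiliary samples only, except that $a$ also keeps its estimate of $\mathbf Y$.

Given $(\mathbf Y,\mathbf X_A^\circ)$, the variables $\mathbf X_A$ and $\mathbf X_{A^c}^\circ$ are independent. They remain so given $F$, since $F$ is an interactive communication between $A$ and $A^c$. Thus replacing $\mathbf X_A$ by $\mathbf Y$ does not reduce the conditional mutual information between the two sides given $F$. Now $T$ is the sum of this mutual information and a term involving only $A^c$. By (3) and (8),
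$$
T(W|F)\ge(k-1)n_1C-n\lambda-o(n).\tag{9}
$$

The pair $(W,F)$ is a function of $(\mathbf Y,\mathbf X^\circ,\mathbf Z,\mathbf G_3)$, and $\mathbf X^\circ$ affects the scheme only through $\boldsymbol\Theta$. Therefore
$$
H(\mathbf X_A|W,F)\ge nH(X_A|Y,\Theta,Z)-H(\mathbf G_3)-o(n)\ge n\gamma-o(n).\tag{10}
$$

*Generating the key.* Let $C'>C$ be the smallest value in (1) among partitions other than $\mathcal P^*$. Append untouched samples to $W$ until the total is $n'=\lceil n\sigma/c_0\rceil$. Choose $c_0$ small enough that $(n'-n_1)C'\ge n'C$. The untouched samples alone then give the value at least $n'C$ to every other partition. With (9), this shows that
$$
\Gamma:=\min_{\mathcal P}\frac{T_{\mathcal P}(W|F)}{|\mathcal P|-1}\ge n'C-n\lambda-o(n).
$$

Take many independent repetitions of the whole construction. Compress each transmission given the earlier ones, at total rate $H(F)$ per repetition. Then communicate for omniscience of the source $((W_i,F):i\in\mathcal M)$. By (1), this takes rate $H(W|F)-\Gamma$.

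All terminals now know the repetitions of $(W,F)$, and the total communication rate is $H(W,F)-\Gamma$. Privacy amplification [1], [16, Ch. 17] gives a key of rate $\Gamma$. By (10),
$$
H(W,F)-\Gamma\le n'R_{\rm CO}-n(\gamma-\lambda)+o(n).
$$
Divide by $n'$ and let $n\to\infty$. ∎

### B. Construction of the local schemes

We need one more lemma, which is proved at the end of the section. Let $q$ be a power of two. The *$\nu$-syndrome* of a set $E\subseteq\mathbb F_q^d$ is the list of sums $\sum_{\omega\in E}\phi(\omega)$, where $\phi$ ranges over the monomials of total degree at most $2\nu+1$. It is additive under symmetric difference.

**Lemma 8.** *For every $d\ge2$ there is a $\zeta\in(0,1/2)$ such that the following holds for all large $q$ and all integers $\nu$ with $q^{1-2\zeta}\le\nu<q$. If $E$ contains each point of $\mathbb F_q^d$ independently with probability $p\le1/q$, then $E$ can be recovered from its $\nu$-syndrome with error probability at most $q^{-2d}$.*

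*Proof of Theorem 4.* Suppose first that $k=2$. Choose a cell $A$ with $|A|\ge2$, and any $a\in A$. The scheme with $b=1$ and no messages has $\lambda=0$ and $\gamma=H(X_a)-C$. Since $\{a\}$ is not a cell, regularity gives $H(X_a)\ge I(X_a;X_{\mathcal M\setminus\{a\}})>C$. Proposition 6 now gives $\Lambda(\delta)=0$ for small $\delta$, which proves both claims.

Assume from now on that $k\ge3$. The proof has three parts.

**Part I: Two sequences from a witness.**

Fix a witness $(A,D,w)$ and $a\in D$. The inequalities (2) are strict, so we may take $w$ to be rational. List its pairs with the corresponding multiplicities. For each listed pair $(x,x')$, append the letters $x,x'$ to a sequence $u$, and the letters $x',x$ to a sequence $v$. Repeat the whole list $\tau$ times.

The sequences $u$ and $v$ agree outside $D$. Let $y$ be their common part outside $A$. For $B\subseteq D$, let $u^B$ equal $v$ at the terminals in $B$ and $u$ elsewhere. By (2), there is a $c_1>0$ such that, for $S\in\{A,\mathcal M\}$,
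$$
P_S(v_S)=P_S(u_S),\qquad P_S(u_S^B)\le2^{-c_1\tau}P_S(u_S)\quad(\emptyset\ne B\subsetneq D).\tag{11}
$$
Also $u_i\ne v_i$ for every $i\in D$. This is immediate if $|D|=1$, and follows from (11) otherwise.

A *segment* is a block of samples of the same length as $u$. It is *kept* if every $i\in A$ observes $u_i$ or $v_i$. The terminals can determine this by announcing one bit each, without saying which of the two values they see.

In a kept segment, each $i\in D$ holds a bit $\beta_i$ indicating whether it sees $v_i$. Call the segment *pure* if these bits are all equal, and *marked* if $Y=y$ on it. With $\epsilon=2^{m-c_1\tau}$, (11) gives
$$
\Pr(\text{impure}\mid\text{kept})\le\epsilon,\qquad\Pr(\text{impure}\mid\text{kept and marked})\le\epsilon.\tag{12}
$$
The two pure values of $X_A$ have the same conditional probability $p_0>0$ of being marked. A pure marked segment equals $u$ or $v$, and these are equally likely.

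**Part II: Proof of (b).**

Take a witness with $|D|$ as small as possible. We claim that every marked kept segment is pure. This is clear if $|D|=1$. Otherwise no two support points differ at exactly one terminal. Since $|D|\le3$, each $u^B$ with $\emptyset\ne B\subsetneq D$ differs from $u$ or $v$ at exactly one terminal, so it has probability zero.

Use a scheme on one segment. In $G_1$, the terminals determine whether the segment is kept, and reveal it if it is not. In the latter case, put $U=0$.

The conditional laws of $Y$, given the possible values of $X_A$ on a kept segment, are $\tau$-fold products of fixed laws. Let $\mu_1,\dots,\mu_r$ be the distinct ones. By the law of large numbers, the alphabet of $Y$ has a partition $\mathcal Y_1,\dots,\mathcal Y_r$ for which the matrix $(\mu_i(\mathcal Y_j))$ tends to the identity as $\tau\to\infty$. Each $\mu_i(y)/p_0$ is 0 or 1. For large $\tau$, the equations
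$$
\sum_j\mu_i(\mathcal Y_j)\,\pi_j=2-\mu_i(y)/p_0,\qquad 1\le i\le r,
$$
therefore have a positive solution. On a kept segment, let $U=1$ with probability
$$
\theta\Big(\frac{\mathbf 1\{Y=y\}}{p_0}+\sum_j\pi_j\mathbf 1\{Y\in\mathcal Y_j\}\Big),
$$
where $\theta>0$ is small enough to make this at most 1. Then $\Pr(U=1|X_A)=2\theta$ on every kept segment, so $\lambda=0$.

In $G_2$, reveal the segment unless $U=1$. Only the event $U=1$ then contributes to $\gamma$. Given this event, the segment is impure with probability at most $\epsilon$, so the conditional entropy of $X_A$ given $X_a$ tends to zero.

Given the same event, the segment is marked with probability at least $(1-\epsilon)/2$. In that case, $u$ and $v$ are equally likely given $(Y,\Theta,Z)$. Hence $\gamma>0$ for large $\tau$, and Proposition 6 gives $R_{\rm SK}<R_{\rm CO}$.

**Part III: Proof of (a).**

Let $q=2^{\lfloor(c_1\tau-m)/4\rfloor}$, so that $\epsilon\le q^{-4}$. Since $P(u)$ is exponential in $\tau$, there is a fixed integer $s\ge2$ with $P(u)\ge q^{2-s}$ for all large $\tau$. Take $\zeta$ from Lemma 8 with $d=s+1$, and set
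$$
N=q^{s+1},\qquad g=\lfloor q^\zeta\rfloor,\qquad\nu=\lfloor q/(8g)\rfloor.
$$
All estimates below are for large $\tau$. In particular, $\nu\ge q^{1-2\zeta}$.

*The scheme.* Use $\lceil2N/\Pr(\text{kept})\rceil$ segments. In $G_1$, the terminals of $A$ identify the first $N$ kept segments and reveal all the others. If fewer than $N$ are kept, which has probability $o(1)$, they reveal everything and the scheme stops. Otherwise, given $G_1$, the $N$ retained segments are i.i.d. with the law of a kept segment.

Arrange them in $q$ columns indexed by $\alpha\in\mathbb F_q$, with rows indexed by $\mathbb F_q^s$. In column $\alpha$, choose a row $z_\alpha$ uniformly among the marked rows, or among all rows if none is marked. Independently, choose a uniformly random polynomial map $f:\mathbb F_q\to\mathbb F_q^s$ of degree less than $2g$. Here $\Theta$ consists of $f$ and a random ordering of each column. The message is
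$$
U=(U_\alpha)_{\alpha\in\mathbb F_q},\qquad U_\alpha=z_\alpha+f(\alpha).
$$

The terminals give the segment in column $\alpha$ and row $z$ the label $(\alpha,z+U_\alpha)\in\mathbb F_q^{s+1}$. The chosen segments then occupy the graph of $f$. In $G_2$, each $i\in D$ announces the $\nu$-syndrome of the set of labels at which $\beta_i=1$.

The size of this scheme is at most $q^{c_2}$ for a constant $c_2$.

*The cost.* Call a column *good* if it has a marked row, its chosen segment is pure, and at most a fraction $q^{-2}$ of its segments are impure. The columns are independent. By (12) and Markov's inequality, each is bad with probability at most
$$
e^{-q^2}+q^{-4}+q^{-2}\le2q^{-2}.
$$
So more than $g$ columns are bad with probability at most $(2/q)^{g+1}$.

Condition on $X_A$ and on the set of good columns. The $z_\alpha$ remain independent; call their laws $\mu_\alpha$. In a good column, $\mu_\alpha$ is uniform on the pure rows, because these all have the same probability of being marked. Parseval's identity on the additive group $\mathbb F_q^s$ gives, for such a column,
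$$
\sum_{\chi\ne1}|\hat\mu_\alpha(\chi)|^2\le\frac1{1-q^{-2}}-1\le2q^{-2},\tag{13}
$$
where $\hat\mu_\alpha(\chi)=\mathbb E\,\chi(z_\alpha)$.

Let $\mathcal H$ be the group of characters $(\chi_\alpha)_\alpha$ that are trivial on the evaluation vector of every possible $f$. The Fourier coefficient of $U$ is $\prod_\alpha\hat\mu_\alpha(\chi_\alpha)$ on $\mathcal H$, and zero elsewhere. Any $2g$ values of $f$ are independent and uniform, so every nontrivial member of $\mathcal H$ has more than $2g$ nontrivial components.

Suppose that at most $g$ columns are bad. A member of $\mathcal H$ is then determined by its components in the good columns. If it is nontrivial, more than $g$ of those components are nontrivial. Bound the factors from bad columns by 1 and use (13). The chi-square divergence of $U$ from the uniform law is at most
$$
\sum_{r>g}\binom qr(2q^{-2})^r\le(2/q)^g.
$$
Relative entropy in bits is at most twice the chi-square divergence, and in all cases it is at most $qs\log q$. Averaging,
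$$
\lambda\le2(2/q)^g+(2/q)^{g+1}qs\log q\le2^{-g}.\tag{14}
$$

*What terminal $a$ learns.* For each $i\in D$, terminal $a$ obtains the syndrome of the set $E_i$ of labels at which $\beta_i\ne\beta_a$. If $U$ were independent of $X_A$ given $G_1$, then $E_i$ would contain each label independently with probability at most $\epsilon$. By Pinsker's inequality, the actual joint law is within total variation $\sqrt\lambda$ of that one.

Lemma 8 shows that $a$ recovers all the $E_i$, and hence $X_A$, with error probability at most $mN^{-2}+2^{-g/2}$. At most $mN$ bits are unknown after $G_1$, so Fano's inequality gives
$$
H(X_A|X_a,Z)=o(1).\tag{15}
$$

*What stays hidden.* If $\phi$ has degree at most $2\nu+1$, then $\phi(\alpha,f(\alpha))$ has degree at most $(2\nu+1)(2g-1)<q-1$ in $\alpha$. Its sum over $\mathbb F_q$ is therefore zero. Thus the graph of $f$ has zero syndrome.

With probability $1-o(1)$, all $q$ chosen segments are pure and marked. On this event, exchange $u$ and $v$ in every chosen segment. This is a probability-preserving involution that changes $X_A$. It leaves $Y$, $\Theta$ and $G_1$ unchanged, and hence also $U$. It flips each $\beta_i$ exactly on the graph of $f$, so it leaves $G_2$ unchanged.

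On this event, the true value of $X_A$ thus has posterior probability at most $1/2$ given $(Y,\Theta,Z)$. It follows that
$$
H(X_A|Y,\Theta,Z)\ge1-o(1).\tag{16}
$$

By (14)–(16), $\gamma-\lambda\ge1/2$ for large $\tau$. Proposition 6 and monotonicity of $\Lambda$ give a constant $c_3$ such that
$$
\Lambda(q^{-c_3})\le2^{-\lfloor q^\zeta\rfloor}.
$$
For a small $\delta$, take the largest $\tau$ with $\delta\le q^{-c_3}$. Successive values of $q$ have bounded ratio, so $q$ is at least a constant multiple of $\delta^{-1/c_3}$. This proves (a) for any $0<c<\zeta/c_3$. ∎

It remains to prove Lemma 8. We use the following sharp threshold inequality [18], [19]. There is an absolute constant $c_*>0$ such that, if an increasing event on $N-1$ independent Bernoulli($p$) variables is invariant under a transitive permutation group, and $N$ is large, then its probability $\mu(p)$ satisfies
$$
\mu'(p)\ge\frac{c_*\ln N}{p\ln(1/p)}\,\mu(p)(1-\mu(p)),\qquad0<p\le\tfrac12.\tag{17}
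$$

*Proof of Lemma 8.* Put $N=q^d$. Call $E$ *independent* if every function $E\to\mathbb F_q$ is the restriction of a polynomial of degree at most $\nu$.

We first decode independent sets, following the error-locator method of [14]. The syndrome determines the space
$$
\mathcal I=\Big\{\phi:\deg\phi\le\nu+1,\ \ \sum_{\omega\in E}\phi(\omega)\psi(\omega)=0\text{ whenever }\deg\psi\le\nu\Big\}.
$$
If $E$ is independent, then $\mathcal I$ consists of the polynomials of degree at most $\nu+1$ that vanish on $E$.

The common zero set of $\mathcal I$ is then exactly $E$. To see this, let $\psi_\omega$, for $\omega\in E$, be a polynomial of degree at most $\nu$ that restricts to the indicator of $\omega$ on $E$. Fix $\omega'\notin E$. Either $1-\sum_\omega\psi_\omega\in\mathcal I$ is nonzero at $\omega'$, or some $\psi_\omega(\omega')$ is nonzero. In the second case, multiply $\psi_\omega$ by an affine function that vanishes at $\omega$ but not at $\omega'$. The product lies in $\mathcal I$ and is nonzero at $\omega'$.

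We now bound the probability of dependence by the method of [13]. Consider a $p$-random subset of $\mathbb F_q^d\setminus\{0\}$. Let $\mu(p)$ be the probability that every polynomial of degree at most $\nu$ vanishing on this subset also vanishes at $0$. This event is increasing and invariant under $GL_d(\mathbb F_q)$, so (17) applies.

By translation invariance, the expected rank of the evaluation functionals at a $p$-random subset of $\mathbb F_q^d$ has derivative $N(1-\mu(p))$. Since $\nu<q$,
$$
\int_0^1(1-\mu(p))\,dp=\rho,\qquad\text{where }\rho=\frac1N\binom{\nu+d}{d}.
$$
As $\mu$ is increasing, this implies $1-\mu(\rho/2)\ge\rho/2$. So $\mu/(1-\mu)\le2N$ at $p=\rho/2$. Moreover, $\rho/2\ge q^{-3d\zeta}$ for large $q$.

Choose $\zeta$ so small that $c_*\ln(1/(3d\zeta))\ge5$. Integrating the derivative of $\ln(\mu/(1-\mu))$ from $1/q$ to $\rho/2$ by means of (17) gives
$$
\mu(1/q)\le2N\cdot N^{-c_*\ln(1/(3d\zeta))}\le N^{-3}.
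$$
If $E$ is dependent, the evaluation functional at one of its points lies in the span of the others. By a union bound, this has probability at most $N\mu(1/q)\le N^{-2}$. ∎

## V. Concluding Remarks

For regular sources on any number of terminals, the witness condition determines whether the last part of the omniscience communication yields key at a positive marginal rate. Two questions remain.

The first is whether every witness for a regular source implies $R_{\rm SK}<R_{\rm CO}$. The cost (14) is extremely small, but our bound on it is positive, and we can drive it to zero only by letting the gain per sample tend to zero as well. One would like a version of the construction whose cost per sample vanishes while its gain per sample stays bounded below.

The second is whether the dichotomy holds without regularity. Theorem 1 does, but Lemma 7 uses the strict inequalities in (7) to let the terminals outside a cell pool their observations. When (1) has several minimizers, some of those inequalities become equalities, and a different criterion may be needed.
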